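\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep,leftmargin=*}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{exm}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\begin{frontmatter}

\title{On Privatizing the Commons of Heterogeneous $M/M/1$ Servers:\\ A Spare-Server Guarantee for Symmetric Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Selfish users of heterogeneous $M/M/1$ servers overload the fast ones. Kishor and Niyogi proposed penalties proportional to delay as a remedy and left the choice of penalties open. We give each server a separate owner, who chooses its penalty to maximize revenue. For $n$ users with equal demands, we compare the outcome with an optimal planner who has lost the fastest server and must carry $1+1/\sqrt n$ times the load. Whenever the planner's problem is feasible, the owners have a pure Nash equilibrium, and every pure equilibrium has mean response time at most the planner's. This holds for all service rates and any number $m$ of servers. With infinitesimal users, therefore, one spare copy of the fastest server makes unregulated competition at least as good as optimal control without the spare. The removal of a server cannot be avoided, and the factor $1+1/\sqrt n$ cannot be lowered. The form of the penalty is essential: if the owners post per-job prices instead, there are instances with infinitesimal users in which every equilibrium, pure or mixed, is $\Omega(\sqrt m)$ times worse than the same planner. The efficiency guarantee extends to networks of server pools, for pure equilibria in which unused pools charge nothing; we do not prove existence in networks.
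\end{abstract}

\begin{keyword}
Resource allocation\sep Tragedy of the commons\sep Price competition\sep Nash equilibrium\sep Resource augmentation\sep Price of anarchy
\end{keyword}

\end{frontmatter}

\section{Introduction}

In many computing and communication systems, users decide for themselves where to send their jobs. Each user counts its own delay and ignores the delay it causes to others. When servers differ in speed, the fast ones attract too much traffic, and the system suffers a Tragedy of the Commons (ToC)~\cite{hardin}. The loss is measured by the Price of Anarchy (PoA), the ratio of the equilibrium mean response time to the optimal one. On $m$ parallel $M/M/1$ servers, it can be arbitrarily close to $m$~\cite{haviv,wu}.

Kishor and Niyogi~\cite{kishor} recently proposed a simple remedy. A job sent to server $j$ pays $\sigma_j$ times its response time, where $\sigma_j$ is proportional to the speed of the server. For users with equal demands, they showed that this penalty moves load toward slower servers. Their guarantee on the cost is conditional: it assumes that the new loads lie on the segment between the old equilibrium and the optimum. They left open how the penalties should be chosen.

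A regulator who knows all demands and service rates could compute suitable penalties, but this brings back the central authority that a distributed system is meant to avoid. The classical alternative is private ownership~\cite{knight,hardin}. Each server gets an owner, who keeps the charges and sets them selfishly. This idea has mainly been studied with posted per-job prices. In that model, pure equilibria need not exist, and equilibria can be very inefficient~\cite{acemoglu,anselmi,correa}.

These facts suggest three questions. If the owners compete in delay penalties, does a pure equilibrium exist? Does it remove the ToC, however heterogeneous the servers are? Does it matter whether the owners charge for delay or per job? We answer all three for the equal-demand model in which the penalty of~\cite{kishor} was analyzed, or for its limit of infinitesimal users.

\subsection{Our Contribution}

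Let $n$ users have equal demands, with $n=\infty$ standing for infinitesimal users, and let each server have its own owner. The \emph{reduced system} is obtained by deleting the fastest server and multiplying the load by $1+1/\sqrt n$.

\begin{itemize}
\item[$\triangleright$] Whenever the reduced system is feasible, the owners have a pure Nash equilibrium. For $n=\infty$, this condition is also necessary (Theorem~\ref{thm:exist}).

\item[$\triangleright$] Our main result is that every pure equilibrium has mean response time at most the optimum of the reduced system (Theorem~\ref{thm:main}). No multiplicative factor is lost, and nothing is assumed about the heterogeneity of the servers. The users' delay plus penalty is also at most what they would bear under marginal-cost tolls in the reduced system (Theorem~\ref{thm:price}).

\item[$\triangleright$] For $n=\infty$, if the servers used by the optimum have spare capacity equal to $\kappa>3/2$ times the fastest rate, then the PoA over pure equilibria is at most $1+1/(4(\kappa-1)^2-1)$ (Theorem~\ref{thm:poa}). In general, the fastest server must be deleted, and the factor $1+1/\sqrt n$ is the smallest possible (Theorem~\ref{thm:sharp}).

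\item[$\triangleright$] Without penalties, the equilibrium can be $\Omega(\sqrt m)$ times worse than the reduced system (Example~\ref{exm:commons}). With competition in posted prices and $n=\infty$, there are instances in which every pure or mixed equilibrium is that much worse (Theorem~\ref{thm:posted}).

\item[$\triangleright$] The main bound holds in any network of server pools, with one server deleted from each pool, for every pure equilibrium in which unused pools charge nothing (Theorem~\ref{thm:network}).
\end{itemize}

\medskip
The proof rests on one observation. An owner profits from turning load away only when its rivals have little spare capacity. However, the load that the rivals turn away is itself spare capacity. Applying this to the owner who withholds most aggressively shows that all the others together withhold no more than that one owner carries, up to a correction for finite $n$.

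Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:prelim} gives the model. Section~\ref{sec:char} characterizes best responses and proves existence. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:poa} examines the PoA. Section~\ref{sec:posted} treats posted prices, Section~\ref{sec:network} treats networks, and Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}

Bell and Stidham~\cite{bell} compared selfish and optimal routing to parallel queues. For infinitesimal users, Haviv and Roughgarden~\cite{haviv} and Wu and Starobinski~\cite{wu} showed that the worst PoA equals the number of servers. For $n$ users, Ayesta, Brun and Prabhu~\cite{ayesta} showed that it is of order $\sqrt n$. Roughgarden and Tardos~\cite{rt} proved that selfish routing by infinitesimal users matches the optimum once every $M/M/1$ capacity is doubled. Our guarantee is of the same kind, but competition reduces the required augmentation to a single server. Its form is inspired by the theorem of Bulow and Klemperer~\cite{bk} that an auction with one extra bidder does as well as the optimal mechanism.

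A second line of work studies owners who post prices, beginning for queues with duopoly models such as that of Luski~\cite{luski}. Acemoglu and Ozdaglar~\cite{acemoglu} gave constant-factor bounds on the social surplus of pure equilibria on parallel links; see also Hayrapetyan, Tardos and Wexler~\cite{htw}. Such bounds do not control the ratio of delays. Acemoglu and Ozdaglar also showed that, for general convex latencies, pure equilibria can fail to exist and mixed ones can be arbitrarily inefficient. Closest to our question, Anselmi, Ayesta and Wierman~\cite{anselmi} showed that price equilibria in load balancing can be very inefficient with few providers, but become efficient in a limit of many providers. Correa \emph{et al.}~\cite{correa} obtained the optimal flow in networks through price caps, which a regulator computes from that flow. Our results need neither a regulator nor a limit in the number of servers.

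Technically, the closest work concerns supply function bidding. In the mechanism of Johari and Tsitsiklis~\cite{jt}, each of $N>2$ suppliers chooses the parameter $w$ of a supply curve $D-w/p$, where $D$ is the demand and $p$ the price. The equilibrium cost is within a factor $1+1/(N-2)$ of the optimum. Xu, Li and Low~\cite{xu} extended the mechanism to suppliers with individual capacities. We observe that an $M/M/1$ server with a delay penalty offers infinitesimal users the supply curve $[\mu_j-w_j/p]_+$. Thus the queues run a truncated version of this mechanism without an auctioneer, and for $n=\infty$ our first-order condition has the same form as theirs. The truncation matters, because unused servers drop out of the market and an equilibrium may leave most servers unused. The cited existence and efficiency results therefore do not apply. They also do not cover strategic users.

\section{Preliminaries}\label{sec:prelim}

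\subsection{Distributed Resource Allocation Model}

We use the model of~\cite{kishor}. There are $m\ge2$ servers, each an $M/M/1$ queue, with rates $\mu_1\ge\dots\ge\mu_m>0$. Each of $n$ users generates jobs at rate $\Phi/n$, where $0<\Phi<\sum_j\mu_j$. User $i$ sends a fraction $x_{ij}$ of its jobs to server $j$, whose total load $\lambda_j$ must be less than $\mu_j$. The server is \emph{active} if $\lambda_j>0$ and \emph{idle} otherwise. We write $[z]_+=\max\{z,0\}$ and
\[
d_j=\mu_j-\lambda_j,\qquad c_j(\lambda)=\frac{\lambda}{\mu_j-\lambda},\qquad v_j=c_j(\lambda_j).
\]
Thus $1/d_j$ is the mean response time at server $j$, and $v_j$ is its mean number of jobs. The system cost is $C=\sum_jv_j$, and the overall mean response time is $C/\Phi$. Penalties are transfers and are not part of $C$.

Server $j$ has a penalty $\sigma_j\ge0$, and we call $w_j=1+\sigma_j$ its \emph{weight}. User $i$ minimizes its penalized cost $\sum_jw_jx_{ij}/d_j$. We also allow $n=\infty$, in which case each job chooses a server with the smallest value of $w_j/d_j$. Put
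\[
\eps=\frac1{\sqrt n}\in[0,1],\qquad
g_j(\lambda)=\frac1{\mu_j-\lambda}+\frac{\eps^2\lambda}{(\mu_j-\lambda)^2}.
\]
Let $s_j$ be the inverse of the increasing function $g_j$, extended by $s_j(z)=0$ for $z\le1/\mu_j$. The next lemma is essentially contained in~\cite{kishor}.

\begin{lemma}\label{lem:users}
For every weight vector, the users have a unique equilibrium. Its loads are $\lambda_j=s_j(\alpha/w_j)$, where $\alpha$ is the unique solution of
\begin{equation}\label{eq:clear}
\sum_{j}s_j(\alpha/w_j)=\Phi .
\end{equation}
The loads and $\alpha$ are continuous in the weights. Moreover, $\alpha$ is nondecreasing in each weight and strictly increasing in $\Phi$, while $\lambda_j$ is nonincreasing in $w_j$ and nondecreasing in $\Phi$.
\end{lemma}

\begin{proof}
Let $n<\infty$. Each user's problem is convex. Its KKT conditions say that user $i$ sends flow $d_j[\alpha_id_j/w_j-1]_+$ to server $j$, for some multiplier $\alpha_i$. Equal demands force all multipliers to equal one number $\alpha$, so each user sends $\lambda_j/n$. The conditions become $w_jg_j(\lambda_j)=\alpha$ for active servers and $w_j/\mu_j\ge\alpha$ for idle ones. For $n=\infty$, they are the definition of equilibrium. The left side of \eqref{eq:clear} is continuous, strictly increasing in $\alpha$ where positive, and runs from $0$ to $\sum_j\mu_j$. The claims follow, using $\lambda_j=\Phi-\sum_{k\ne j}s_k(\alpha/w_k)$ for the dependence of $\lambda_j$ on $w_j$.
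\end{proof}

We call $\alpha$ the \emph{market price}. An active server has $w_j<\alpha\mu_j$ and $w_j/d_j\le\alpha$. In particular, every user's penalized cost is at most $\alpha$.

\subsection{Centralized Resource Allocation Model}

For $\alpha>0$, define
\[
\lambda_j^*(\alpha)=\bigl[\mu_j-\sqrt{\mu_j/\alpha}\bigr]_+,\qquad
\pi_j^*(\alpha)=\bigl[\sqrt{\alpha\mu_j}-1\bigr]_+^2 .
\]
Both quantities are largest for $j=1$. Maximizing $\alpha y-c_j(y)$ gives
\begin{equation}\label{eq:dual}
c_j(y)\ge\alpha y-\pi_j^*(\alpha)\qquad(0\le y<\mu_j),
\end{equation}
with equality at $y=\lambda_j^*(\alpha)$. Hence an optimal planner uses the loads $\lambda_j^*(\alpha)$, choosing $\alpha$ so that they add up to the demand. This $\alpha$ is the marginal social cost. It equals the delay plus toll of a job under marginal-cost tolls.

\begin{defn}[Reduced system]
The reduced system has servers $2,\dots,m$ and load $(1+\eps)\Phi$. It is feasible if
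\begin{equation}\label{eq:feas}
(1+\eps)\Phi<\sum_{j=2}^m\mu_j .
\end{equation}
In that case, $\mathcal C^\circ$ denotes its optimal mean response time, and $\alpha^\circ$ denotes its marginal social cost, so that $\sum_{j\ge2}\lambda_j^*(\alpha^\circ)=(1+\eps)\Phi$.
\end{defn}

\section{Characterization of Equilibrium Penalties}\label{sec:char}

\subsection{Penalty Setting as a Non-cooperative Game}

\begin{defn}[Owners' game]
The owner of server $j$ chooses $w_j\in[1,\infty)$. The users respond as in Lemma~\ref{lem:users}, and the owner collects the revenue
\[
\Pi_j=\sigma_j\lambda_j/d_j=(w_j-1)v_j .
\]
A weight vector is a \emph{pure equilibrium} if no owner gains by changing its weight. It is \emph{downward stable} if no owner gains by lowering its weight.
\end{defn}

Two auxiliary functions describe the owners' incentives:
\[
h_j=c_j/g_j,\qquad e_j=g_j/g_j' .
\]
An active server earns $\Pi_j=\alpha h_j(\lambda_j)-c_j(\lambda_j)$. At a fixed weight, $e_j$ is the derivative of its load with respect to $\ln\alpha$. For $n=\infty$, these functions are simply the load and the spare capacity.

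\begin{lemma}\label{lem:ident}
At load $\lambda$, let $d=\mu_j-\lambda$, $v=\lambda/d$, $A=1+\eps^2v$ and $B=1+\eps^2+2\eps^2v$. Then
\[
h_j=\frac\lambda A,\qquad h_j'=\frac{1-\eps^2v^2}{A^2}\le1,\qquad e_j=\frac{dA}{B},\qquad e_j'\ge-1 .
\]
Moreover, $h_j''\le0$ wherever $h_j'>0$.
\end{lemma}

\begin{proof}
We have $g_j=A/d$, $v'=(1+v)/d$ and $B=A+\eps^2(1+v)$. The formulas for $h_j$, $h_j'$ and $e_j$ follow by differentiation. Differentiating $e_j$ gives
\[
-e_j'=\frac AB+\frac{\eps^2(1-\eps^2)(1+v)}{B^2}\le\frac{A+\eps^2(1+v)}{B}=1 .
\]
Finally, the numerator of $h_j'$ is nonincreasing and its denominator is nondecreasing.
\end{proof}

\subsection{Characterizing the Best Response}

\begin{lemma}\label{lem:peak}
Fix the weights of all servers except $j$. As $w_j$ grows from $1$, the revenue $\Pi_j$ first increases strictly, then decreases strictly, and then equals zero. Any of these stages may be absent. If $n=\infty$, the revenue increases strictly as long as $j$ is active and its active rivals have total capacity at most $\Phi$.
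\end{lemma}

\begin{proof}
The load $x$ of server $j$ is nonincreasing in $w_j$. While $x=\Phi$, the revenue $(w_j-1)c_j(\Phi)$ increases strictly. Once $x=0$, it is zero. It remains to study $0<x<\Phi$.

In this range, the market price $a(x)$ solves $\sum_{k\ne j}s_k(a/w_k)=\Phi-x$. The weight that produces load $x$ is $a(x)/g_j(x)$, which is continuous and strictly decreasing in $x$. Let $E(x)$ be the sum of $e_k(\lambda_k)$ over the active rivals. Away from the finitely many points at which a rival becomes idle,
\[
a'=-\frac aE,\qquad \lambda_k'=-\frac{e_k}E,\qquad E'=\sum_k(-e_k')\frac{e_k}E\le1,
\]
by Lemma~\ref{lem:ident}. At the exceptional points, $E$ jumps down as $x$ increases. The derivative of the revenue with respect to $x$ is
\begin{equation}\label{eq:mr}
M(x)-c_j'(x),\qquad\text{where}\quad M=a\Bigl(h_j'-\frac{h_j}E\Bigr).
\end{equation}
Wherever $M>0$, we have $h_j'>0$ and so $h_j''\le0$. At such points,
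\[
M'=-\frac ME+a\Bigl(h_j''-\frac{h_j'}E+\frac{h_jE'}{E^2}\Bigr)\le-\frac{2M}E<0 .
\]
Since $c_j'$ is positive and increasing, $M-c_j'$ has a negative derivative wherever it is nonnegative. Its jumps are downward. Once it is nonpositive, it therefore stays negative for all larger $x$. So the revenue is strictly increasing and then strictly decreasing in $x$, and hence also in $w_j$.

If $n=\infty$ and the active rivals have capacity at most $\Phi$, then $E\le\Phi-(\Phi-x)=x$. Thus $M=a(1-x/E)\le0$, and the revenue is strictly decreasing in $x$.
\end{proof}

From now on, $h_j$, $h_j'$ and $e_j$ are evaluated at the current load $\lambda_j$. For an active server $j$, define
\[
r_j=\frac{\mu_j}{\alpha d_j^2}=\frac{1+v_j}{\alpha d_j},\qquad
E_j=\sum_{k\ne j,\ k\text{ active}}e_k .
\]
Thus $r_j$ is the ratio of the marginal social cost $c_j'(\lambda_j)$ to the market price.

\begin{lemma}\label{lem:foc}
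At a downward stable weight vector,
\begin{enumerate}[label=(\roman*)]
\item every idle server satisfies $\alpha\mu_j\le1$;
\item every active server satisfies $(h_j'-r_j)E_j\le h_j$.
\end{enumerate}
At a pure equilibrium, in addition,
\begin{enumerate}[label=(\roman*),start=3]
\item every active server satisfies $r_j\le h_j'$, and hence $r_j\le1$ and $\eps v_j<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Part (i):} An idle server has $w_j\ge\alpha\mu_j$. If $\alpha\mu_j>1$, let it choose a weight in $(1,\alpha\mu_j)$. It cannot stay idle, since the market price would then be unchanged. So it earns a positive revenue, contradicting downward stability.

\textit{Part (ii):} The claim is trivial if $E_j=0$. If $w_j=1$, then $r_j=(1+v_j)/(1+\eps^2v_j)\ge1\ge h_j'$, and it is trivial again. Otherwise, the owner can raise its load slightly by lowering its weight. By \eqref{eq:mr}, the right derivative of its revenue is $\alpha(h_j'-h_j/E_j-r_j)$, which must be nonpositive.

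\textit{Part (iii):} Raising the weight to $w'$ does not lower the market price. The new load is therefore at least $x=s_j(\alpha/w')$, and the new revenue is at least $(w'-1)c_j(x)=\alpha h_j(x)-c_j(x)$. Letting $x\uparrow\lambda_j$ gives $\alpha h_j'\ge c_j'(\lambda_j)$. The remaining claims follow from $r_j>0$ and Lemma~\ref{lem:ident}.
\end{proof}

\subsection{Existence of a Pure Equilibrium}

A planner with marginal cost $\alpha$ would give server $j$ the load $\lambda_j^*(\alpha)$. We measure the load that an active server withholds by
\begin{equation}\label{eq:z}
z_j=\lambda_j^*(\alpha)-(1+\eps)\lambda_j=d_j\bigl(1-\sqrt{r_j}-\eps v_j\bigr).
\end{equation}
The second equality uses $\alpha\mu_j>1$. The following inequality drives both existence and efficiency.

\begin{lemma}\label{lem:key}
At a downward stable weight vector, every active server satisfies
\[
\frac{z_j}{e_j}\,E_j\le(1+\eps)\lambda_j .
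\]
\end{lemma}

\begin{proof}
We drop the index $j$ and may assume $z>0$, that is, $\sqrt r<1-\eps v$. Since $\eps\le1$,
\[
A\le1+\eps v,\qquad B\le(1+\eps)(1+\eps v).
\]
The first bound gives $rA^2\le\sqrt r\,(1-\eps v)(1+\eps v)^2\le\sqrt r\,(1+\eps v)$. Therefore,
\[
A^2(h'-r)=1-\eps^2v^2-rA^2\ge(1+\eps v)\bigl(1-\eps v-\sqrt r\bigr)\ge\frac{B}{1+\eps}\cdot\frac zd .
\]
As $e=dA/B$, this reads $z/e\le(1+\eps)A(h'-r)$. Multiply by $E$, and apply Lemma~\ref{lem:foc}(ii) and the identity $Ah=\lambda$.
\end{proof}

\begin{thm}\label{thm:price}
Suppose that \eqref{eq:feas} holds. At every downward stable weight vector, $\alpha\le\alpha^\circ$. In particular, every user's penalized cost is at most $\alpha^\circ$ at every pure equilibrium.
\end{thm}

\begin{proof}
Choose an active server $j$ that maximizes $z_j/e_j$. By Lemma~\ref{lem:key},
\[
\sum_{k\ne j,\ k\text{ active}}z_k\le\frac{z_j}{e_j}E_j\le(1+\eps)\lambda_j .
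\]
Idle servers have $\lambda_k^*(\alpha)=0$ by Lemma~\ref{lem:foc}(i). Substituting \eqref{eq:z}, we obtain
\[
\sum_{k\ge2}\lambda_k^*(\alpha)\le\sum_{k\ne j}\lambda_k^*(\alpha)\le(1+\eps)\Phi=\sum_{k\ge2}\lambda_k^*(\alpha^\circ).
\]
The leftmost sum is strictly increasing in $\alpha$ where positive, so $\alpha\le\alpha^\circ$.
\end{proof}

\begin{thm}\label{thm:exist}
If \eqref{eq:feas} holds, the owners' game has a pure equilibrium. For $n=\infty$, it has one only if \eqref{eq:feas} holds.
\end{thm}

\begin{proof}
Restrict the weights to $[1,W]$, where $W>\max\{1,\alpha^\circ\mu_1\}$. The revenues are continuous, and by Lemma~\ref{lem:peak} each is quasiconcave in its owner's weight. A game with these properties and compact convex strategy sets has a pure equilibrium~\cite{debreu,glicksberg}. This equilibrium is downward stable, so $\alpha\le\alpha^\circ$ by Theorem~\ref{thm:price}.

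An idle server stays idle if it raises its weight. An active server has $w_j<\alpha\mu_j<W$, so a small increase is allowed and is not profitable. By Lemma~\ref{lem:peak}, no larger increase is profitable either. Hence the restriction can be removed.

If $n=\infty$ and $\Phi\ge\sum_{j\ge2}\mu_j$, then server $1$ is always active. By Lemma~\ref{lem:peak}, its revenue is strictly increasing on $[1,\infty)$, so it has no best response.
\end{proof}

\section{Solution to the ToC: Competition with a Spare Server}\label{sec:main}

We now repeat the argument of Theorem~\ref{thm:price} with costs in place of loads.

\begin{lemma}\label{lem:pool}
Consider a downward stable weight vector with $r_j\le1$ for every active server. For all loads $y_k\in[0,\mu_k)$ on the servers $k=2,\dots,m$,
\begin{equation}\label{eq:pool}
\sum_{k\ge2}c_k(y_k)\ \ge\ (1+\eps)C+\alpha\Bigl(\sum_{k\ge2}y_k-(1+\eps)\Phi\Bigr).
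\end{equation}
\end{lemma}

\begin{proof}
For every server, put
\[
\pi_k=\alpha\lambda_k-v_k,\qquad Z_k=\pi_k^*(\alpha)-(1+\eps)\pi_k .
\]
For idle servers, $\pi_k=Z_k=0$ by Lemma~\ref{lem:foc}(i). For an active server, we have $\pi_k=\alpha\lambda_k\theta_k$, where
\[
\theta_k=1-\frac{r_k}{1+v_k}\ge1-\sqrt{r_k}\ge0 .
\]
Moreover,
\begin{equation}\label{eq:gap}
\pi_k^*(\alpha)-\pi_k=\alpha d_k-2\sqrt{\alpha\mu_k}+\frac{\mu_k}{d_k}=\alpha d_k\bigl(1-\sqrt{r_k}\bigr)^2 .
\end{equation}
Combining these relations with \eqref{eq:z} gives
\[
Z_k=\alpha d_k\Bigl(\bigl(1-\sqrt{r_k}\bigr)^2-\eps v_k\theta_k\Bigr)\le\alpha\theta_kz_k .
\]
Choose an active server $j$ that maximizes $Z_j/e_j$. By Lemma~\ref{lem:key},
\[
\sum_{k\ne j}Z_k\le\frac{Z_j}{e_j}E_j\le\alpha\theta_j\frac{z_j}{e_j}E_j\le(1+\eps)\pi_j .
\]
Consequently,
\[
\sum_{k\ge2}\pi_k^*(\alpha)\le\sum_{k\ne j}\pi_k^*(\alpha)\le(1+\eps)\sum_k\pi_k=(1+\eps)(\alpha\Phi-C).
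\]
Summing \eqref{eq:dual} over $k\ge2$ now yields \eqref{eq:pool}.
\end{proof}

\begin{thm}\label{thm:main}
Let $1\le n\le\infty$, and suppose that \eqref{eq:feas} holds. At every pure equilibrium of the owners' game,
\[
\frac C\Phi\le\mathcal C^\circ .
\]
That is, the mean response time is at most the optimal mean response time of servers $2,\dots,m$ under the load $(1+1/\sqrt n)\Phi$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:pool} applies, by Lemma~\ref{lem:foc}(iii). Let $y$ be the optimum of the reduced system. The left side of \eqref{eq:pool} equals $(1+\eps)\Phi\,\mathcal C^\circ$, and the last term vanishes.
\end{proof}

\begin{corollary}
Take any system of parallel $M/M/1$ servers with infinitesimal users and load below the total capacity. Add one copy of its fastest server, and give every server a separate owner. Then a pure equilibrium exists, and every pure equilibrium has mean response time at most the optimum of the original system.
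\end{corollary}

\begin{proof}
The original system is the reduced system of the enlarged one. Apply Theorems~\ref{thm:exist} and~\ref{thm:main}.
\end{proof}

The next example shows that the gain is due to competition, since the spare capacity alone achieves little.

\begin{exm}\label{exm:commons}
For $k\ge2$, take $k$ servers of rate $1$ and $2k^2$ servers of rate $1/k^2$. Let $\Phi=k$ and $16k^2\le n\le\infty$.

Without penalties, a slow server must be active, so $\alpha>k^2$. Each fast server then has $(1+v)(1+v/n)>k^2$, which forces $v\ge k^2/2$. The mean response time is thus at least $k^2/2$.

The reduced system has load at most $k+1/4$. Give each of its $k-1$ fast servers the load $1-1/(4k)$. The remainder is at most $3/2$; spread it evenly over the slow servers. The cost is at most $4k^2+6k^2$, so $\mathcal C^\circ\le10k$. Hence the unpenalized system is worse than the reduced system, and worse than every pure equilibrium of the owners' game, by a factor of at least $k/20=\Omega(\sqrt m)$.
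\end{exm}

\section{Quantifying Inefficiency: Price of Anarchy}\label{sec:poa}

Let $C^s$ and $\alpha^s$ be the optimal cost and the marginal social cost of the full system at load $\Phi$. If the optimum leaves a few servers' worth of spare capacity, the equilibrium cost is close to $C^s$ itself.

\begin{thm}\label{thm:poa}
Let $n=\infty$. Suppose that the servers used by the optimum have total capacity at least $\Phi+\kappa\mu_1$, where $\kappa>3/2$. Then a pure equilibrium exists, and every pure equilibrium satisfies
\[
\frac C{C^s}\le1+\frac1{4(\kappa-1)^2-1}.
\]
\end{thm}

\begin{proof}
Existence follows from Theorem~\ref{thm:exist}. The bound $r_j\le1$ means that $\lambda_j\le\lambda_j^*(\alpha)$, so $\alpha\ge\alpha^s$. By Lemma~\ref{lem:foc}(i), every server used by the optimum is active. Hence every active server satisfies $E_j+d_j\ge\kappa\mu_1$, and so $E_j-\lambda_j\ge(\kappa-1)\mu_1$. Lemma~\ref{lem:foc}(ii) gives $r_j\ge1-\lambda_j/E_j$, and therefore
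\[
1\le r_j^{-1/2}\le\sqrt{1+\frac{\lambda_j}{E_j-\lambda_j}}\le1+\frac{\lambda_j}{2(\kappa-1)\mu_1}.
\]
By \eqref{eq:gap},
\[
\pi_j^*(\alpha)-\pi_j=\frac{\mu_j}{d_j}\bigl(r_j^{-1/2}-1\bigr)^2\le\frac{v_j}{4(\kappa-1)^2}.
\]
For idle servers, this difference is zero. Finally, \eqref{eq:dual} gives
\[
C^s\ge\alpha\Phi-\sum_j\pi_j^*(\alpha)=C-\sum_j\bigl(\pi_j^*(\alpha)-\pi_j\bigr)\ge C\Bigl(1-\frac1{4(\kappa-1)^2}\Bigr).\qedhere
\]
\end{proof}

Example~\ref{exm:commons} has $\kappa=2$. For $n=\infty$, competition thus lowers its PoA from $\Omega(\sqrt m)$ to at most $4/3$. With $\kappa=6$, the loss is at most $1/99$ of the optimum. Without such an assumption, both features of the reduced system are needed.

\begin{thm}\label{thm:sharp}
Consider the pure equilibria of instances that satisfy \eqref{eq:feas}.
\begin{enumerate}[label=(\roman*)]
\item For $n=\infty$ and $m=3$, the ratio $C/C^s$ is unbounded.
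\item Fix $n<\infty$ and $0\le\eps'<1/\sqrt n$. The ratio of $C/\Phi$ to the optimal mean response time of servers $2,\dots,m$ at load $(1+\eps')\Phi$ is unbounded.
\end{enumerate}
Both statements hold even for the best pure equilibrium.
\end{thm}

\begin{proof}
\textit{Part (i):} Take the rates $(L,1,1/2)$, with $L\ge5$, and $\Phi=1$. By Lemma~\ref{lem:foc}(i), server $1$ is active. If $\alpha<2$, then server $3$ stays idle after a small increase of $w_1$, and this increase is profitable by Lemma~\ref{lem:peak}. So $\alpha\ge2$, and server $2$ is active. Since $E_2\ge d_1\ge4$, Lemma~\ref{lem:foc}(ii) gives $r_2\ge3/4$. Hence $(1+v_2)^2=\alpha r_2\ge3/2$ and $C\ge1/5$. On the other hand, $C^s\le1/(L-1)$.

\textit{Part (ii):} Take $k$ servers of rate $1$, $4T$ servers of rate $1/T$, and $\Phi=1+k/(1+\eps)$. Then \eqref{eq:feas} holds. By Lemma~\ref{lem:foc}(iii), every fast server has load below $1/(1+\eps)$. The slow servers thus carry a load of at least $1$, and $C\ge T$. Fix $k$ so large that $(1+\eps')\Phi<k-1$. The planner can then use fast servers only, at a cost independent of $T$. Let $T\to\infty$.
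\end{proof}

\section{Effect of the Form of the Penalty: Posted Prices}\label{sec:posted}

We now let $n=\infty$ and replace delay penalties by posted prices. The owner of server $j$ charges $\tau_j\ge0$ per job and earns $\tau_j\lambda_j$. Active servers have a common value $\alpha=\tau_j+1/d_j$, and idle servers have $\tau_j+1/\mu_j\ge\alpha$. A \emph{mixed equilibrium} consists of independent random prices, each of which almost surely maximizes its owner's expected revenue. Pure equilibria are a special case.

\begin{thm}\label{thm:posted}
Take $k$ servers of rate $1$, $T=256k^2$ servers of rate $1/T$, $\Phi=k-1/2$ and $n=\infty$. There is an absolute constant $c>0$ such that, for all large $k$, every mixed equilibrium in posted prices satisfies
\[
\Ex\,C/\Phi\ \ge\ c\sqrt m\;\mathcal C^\circ .
\]
\end{thm}

\begin{proof}
In the reduced system, give each fast server the load $1-1/(4k)$, and spread the remainder, at most $3/4$, over the slow servers. This shows that $\Phi\,\mathcal C^\circ\le4k^2+3T\le4T$. Since $m=\Theta(k^2)$, it suffices to rule out a sequence of equilibria with $k\to\infty$ and $\Ex\,C=o(kT)$. Assume that one exists.

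Below, the indices $i,j$ range over the fast servers, and $\Pi_j$ is the expected equilibrium revenue. The slow servers have total capacity $1$, so every price vector satisfies
\begin{equation}\label{eq:slack}
\tfrac12\le\sum_jd_j\le\tfrac32 .
\end{equation}
Hence at most one fast server is idle, and $\alpha>\min\{\tau_i,\tau_j\}$ for all $i\ne j$. We also have $v_j\ge\alpha-\tau_j-1$, and $d_j\le1/(\alpha-\tau_j)$ whenever $\alpha>\tau_j$. We shall contradict the lower bound in \eqref{eq:slack}.

\smallskip\noindent\textit{Step 1: Guaranteed loads.}
A fast server that posts $p$ receives a load of at least $1/2$ if $p\le T-2$, or if some fast rival posts at least $p+2$. This is clear when $\alpha\ge p+2$. When $\alpha<p+2$, all slow servers are idle in the first case, and the rival is idle in the second. The load is then at least $\Phi-(k-1)=1/2$. In particular, $\tau_j\ge\Pi_j\ge T/4$ almost surely.

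\smallskip\noindent\textit{Step 2: The market price stays near the median price.}
Let $p_0\ge T/4$ be a median of the average of the $k$ fast price distributions. By Chebyshev's inequality, with probability $1-o(1)$, at least $k/4$ fast prices are at most $p_0$ and at least $k/4$ are at least $p_0$. On this event, $C\ge\frac k4(\alpha-p_0-1)$. Our assumption therefore gives, for every fixed $\gamma>0$,
\begin{equation}\label{eq:conc}
\Prob\bigl(\alpha>(1+\gamma)p_0\bigr)\to0 .
\end{equation}
On the same event, a server that deviates to $p_0-\sqrt{p_0}$ faces $\alpha>p_0$ and has $d_j\le1/\sqrt{p_0}$. So $\Pi_j\ge(1-o(1))p_0$, uniformly in $j$. Since $\tau_j\Ex[\lambda_j\mid\tau_j]=\Pi_j$, we obtain
\begin{equation}\label{eq:cond}
\Ex[\lambda_j\mid\tau_j]\ge(1-o(1))\,p_0/\tau_j\qquad\text{almost surely}.
\end{equation}

\smallskip\noindent\textit{Step 3: So does the highest fast price.}
Fix $\gamma>0$ and $K>1+\gamma$. At least two fast servers $i$ have $\Prob(\tau_i\le p_0)>0$, and hence $\Pi_i\le p_0$. For each of them, Step~1 with $p=Kp_0-2$ gives
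\[
\Prob\Bigl(\max_{j\ne i}\tau_j>Kp_0\Bigr)\le\frac{2p_0}{Kp_0-2}\le\frac3K .
\]
Thus $\Prob(\max_j\tau_j>Kp_0)\le6/K$.

Let $N$ count the fast prices in $((1+\gamma)p_0,Kp_0]$. Given such a price, the server is active with probability at least $1/(2K)$, by \eqref{eq:cond}, and then $\alpha>(1+\gamma)p_0$. Independence gives $\Ex N^2\le(1+\Ex N)^2$. By the Cauchy--Schwarz inequality and \eqref{eq:conc},
\[
\Ex N\le2K\,\Ex\bigl[N\,\mathbf 1\{\alpha>(1+\gamma)p_0\}\bigr]\le(1+\Ex N)\,o(1).
\]
So $\Ex N\to0$. As $K$ is arbitrary,
\begin{equation}\label{eq:max}
\Prob\Bigl(\max_j\tau_j>(1+\gamma)p_0\Bigr)\to0 .
\end{equation}

\smallskip\noindent\textit{Step 4: Accounting for the spare capacity.}
Attach independent uniform labels to the fast servers, and order the pairs (price, label) lexicographically. Choose a deterministic threshold such that the set $H$ of servers above it has $\Ex|H|=10$. Membership in $H$ depends only on a server's own price and label. We bound $\Ex\sum_jd_j$ by three contributions.

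First, consider the servers in $H$. When $\tau_j\le(1+\gamma)p_0$, inequality \eqref{eq:cond} gives $\Ex[d_j\mid\tau_j]\le\gamma+o(1)$. By \eqref{eq:slack} and \eqref{eq:max}, $\Ex\sum_{j\in H}d_j\le10\gamma+o(1)$. As $\gamma$ is arbitrary, this contribution is $o(1)$.

Second, $\Prob(|H|\le1)\le10/81$ by Chebyshev's inequality. By \eqref{eq:slack}, this event contributes at most $5/27$.

Third, let server $j$ always lower its price by $8k$, and let $d_j'\le d_j$ be its new spare capacity. Its revenue changes by at least $\frac T4(d_j-d_j')-8k$. The deviation is not profitable, so $\Ex(d_j-d_j')\le1/(8k)$. If $j\notin H$ and $|H|\ge2$, then two rivals post at least $\tau_j$. The new market price then exceeds $\tau_j$, and $d_j'\le1/(8k)$. Hence
\[
\sum_j\Ex\bigl[d_j\,\mathbf 1\{j\notin H,\ |H|\ge2\}\bigr]\le k\Bigl(\frac1{8k}+\frac1{8k}\Bigr)=\frac14 .
\]

Altogether, $\Ex\sum_jd_j\le5/27+1/4+o(1)<1/2$ for large $k$. This contradicts \eqref{eq:slack}.
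\end{proof}

\begin{remark}
In these instances, the unpenalized equilibrium is optimal: both it and the optimum split the load evenly over the fast servers. Competition in posted prices therefore creates an inefficiency that was absent. The cause is the undercutting familiar from price competition with capacity constraints. Prices must be dispersed, and every price difference is made up by queueing at the cheaper server.
\end{remark}

\section{Extension to Networks of Server Pools}\label{sec:network}

Consider a finite set of \emph{pools}, each with at least two separately owned $M/M/1$ servers. There are finitely many job classes. Each class has an arrival rate and a family of routes, where a route is a set of pools. A job visits one server in each pool on its route, and its delays and penalties add up. This model covers multicommodity routing, restricted access to pools, and jobs that visit several kinds of resource.

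Each user controls a fraction $1/n$ of every class, and we let the users play a symmetric equilibrium. In a symmetric profile, a user's marginal cost at server $j$ is $w_jg_j(\lambda_j)$. The loads are therefore the unique Wardrop equilibrium loads for these strictly increasing costs. Let $\mathcal F$ be the polytope of pool loads that route all demands, let $f_p$ be the equilibrium load of pool $p$, and put $\alpha_p=\min_{j\in p}w_jg_j(\lambda_j)$. Each used pool is in the state described by Lemma~\ref{lem:users} for the load $f_p$, and
\begin{equation}\label{eq:vi}
\sum_p\alpha_p(f_p'-f_p)\ge0\qquad\text{for all }f'\in\mathcal F .
\end{equation}
The \emph{reduced network} lacks the fastest server of every pool and has all arrival rates multiplied by $1+\eps$.

\begin{thm}\label{thm:network}
Suppose that the reduced network is feasible. Consider a pure equilibrium of the owners in which the servers of unused pools charge no penalty. Its mean response time is at most the optimal mean response time of the reduced network.
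\end{thm}

\begin{proof}
Let an owner in a used pool $p$ change its weight, and mark the new quantities with primes. Adding the two instances of \eqref{eq:vi} gives $\sum_q(\alpha_q'-\alpha_q)(f_q'-f_q)\le0$. The price of a pool is strictly increasing in its load and nondecreasing in its weights. The terms with $q\ne p$ are thus nonnegative, and
\begin{equation}\label{eq:mono}
(\alpha_p'-\alpha_p)(f_p'-f_p)\le0 .
\end{equation}

Suppose that the weight was lowered. Then $f_p'<f_p$ would imply $\alpha_p'<\alpha_p$, contrary to \eqref{eq:mono}. So $f_p'\ge f_p$, and the owner earns at least what it would earn if the load of the pool stayed fixed. Hence the pool, viewed as an isolated system with load $f_p$, is downward stable.

Suppose that the weight was raised. Then $\alpha_p'<\alpha_p$ would imply $f_p'<f_p$, again contrary to \eqref{eq:mono}. So $\alpha_p'\ge\alpha_p$, which is all that the proof of Lemma~\ref{lem:foc}(iii) requires.

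It follows that \eqref{eq:pool} holds for every used pool, with that pool's cost, price and load. For an unused pool, $\alpha_p$ is the reciprocal of its fastest rate. Then $c_k(y)\ge y/\mu_k\ge\alpha_py$ for each of its servers, so \eqref{eq:pool} holds with zero cost and zero load.

The optimum of the reduced network has pool loads $(1+\eps)f^\circ$ for some $f^\circ\in\mathcal F$. Summing \eqref{eq:pool} over the pools and applying \eqref{eq:vi}, we find that its cost is at least
\[
(1+\eps)C+(1+\eps)\sum_p\alpha_p(f_p^\circ-f_p)\ge(1+\eps)C .
\]
Dividing by the total arrival rate of the reduced network completes the proof.
\end{proof}

\subsection{Discussion on the Mechanism}

The mechanism fixes only the form of the charge. No authority needs to know the load, the number of users or the service rates, and no parameter has to be tuned. In return, it requires that no server be indispensable. Theorem~\ref{thm:sharp}(i) shows that privatization can do harm when one server is far faster than all its rivals, which is the situation that the spare copy removes.

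The results have several limits. The guarantees concern pure equilibria, users with equal demands, and one server per owner. We have not shown that a learning process reaches an equilibrium. Existence is proved for parallel servers only, so Theorem~\ref{thm:network} applies only when an equilibrium of the stated kind exists.

\section{Conclusion and Future Work}\label{sec:con}

For symmetric users of heterogeneous $M/M/1$ servers, the choice of delay penalties can be left to the servers' owners. Whenever the reduced system is feasible, pure equilibria exist, and all of them match a planner who lacks the fastest server and carries $1+1/\sqrt n$ times the load. Neither the unpenalized system nor competition in posted prices has such a guarantee, even up to a constant factor.

The main open problem is to treat users with unequal demands, who may use different sets of servers. It would also be valuable to settle existence in networks, to bound the cost of mixed equilibria in delay penalties, and to find simple adjustment rules that lead the owners to an equilibrium.

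\end{document}
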